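\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\begin{document}
\title{Order-Optimal Non-Asymptotic Delay Bounds for Fork-Join Systems with Regular $(\sigma,\rho)$ Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Delay bounds for fork-join systems are commonly derived from $(\sigma,\rho)$ constraints on moment generating functions, using union bounds over the $k$ servers and over the start of the busy period. We determine how much these constraints actually imply. We assume that the arrivals are independent of the service, that the servers share their parameters, and that the parameters satisfy a regularity condition, mainly smoothness and bounded curvature. We then find the largest possible tail probability of the waiting and sojourn times up to constant factors, uniformly in $k$, in the delay threshold, and as the utilization approaches one. Compared to the G$\mid$G$\mid$1 bound of Fidler and Jiang, the factor $k$ becomes a fractional power of $k$, the prefactor no longer diverges in heavy traffic, and its growth in the far tail drops from linear to a square root. For each threshold, a stationary Markov-modulated system attains the new bound up to a constant factor. We also give bounds with explicit constants that need no regularity, and an extension to $(k,l)$ fork-join systems with dependent servers.
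\end{abstract}

\section{Introduction}
A fork-join system splits every job into $k$ tasks, queues them at $k$ parallel servers, and releases the job when its last task is done. The model describes data-parallel computation and distributed storage. All queues are fed by the same arrivals, and in practice the service times are also correlated across servers and over time. Bounds that hold without a detailed model of this dependence are therefore of particular interest.

Stochastic orderings show that delays grow as $\mathcal{O}(\ln k)$ for light-tailed service times~\cite{bms}. Tail bounds for renewal and Markov-modulated arrivals follow by combining martingale inequalities in the style of Kingman~\cite{kingman} with a union bound over the servers~\cite{rizk,khuda}. For Poisson arrivals and independent tasks, the delay is dominated by the maximum over $k$ independent queues~\cite{wang}, which gains at most a constant factor over the union bound.

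More is known asymptotically if the servers are independent. Schol, Vlasiou, and Zwart identify the coefficient of $\ln k$ for renewal input~\cite{svzextreme}. For a Brownian model they derive tail asymptotics as $k\to\infty$, with a transition between a regime in which the queues are strongly dependent and one in which they behave as if independent~\cite{svztail}.

The closest earlier result is Theorem~1 of Fidler and Jiang~\cite{fj}, which is also the basis of the extended study~\cite{fwj}. Apart from independence of arrivals and service, its G$\mid$G$\mid$1 part assumes only the $(\sigma,\rho)$ constraints of Chang~\cite{chang}. The union bounds in its proof are known to be loose for particular Markovian models~\cite{cps}, and they can be mitigated by Lyapunov's inequality~\cite{ns}. Maximal inequalities for dependent sums~\cite{moricz,km} avoid the union bound over time, but give up a fraction of the exponent. To our knowledge, the best bound that follows from the constraints themselves has not been determined, even for one server.

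We determine this bound up to constant factors for homogeneous servers with regular parameters (Def.~\ref{def:regular}). To describe one consequence, let the utilization be $1/(1+\delta)$, let $\theta^*$ be the decay rate of a single queue, and put $y=\theta^*\tau$ for a delay threshold $\tau$. The optimized bound of~\cite{fj} has order at least $(1+y)\delta^{-2}ke^{-y}$. Once $y$ exceeds a constant multiple of $\ln k$, the true worst case has order
\begin{equation}
\bigl(1+\sqrt{y}\,\min\{y,1/\delta\}\bigr)\,k e^{-y}.
\label{eq:fartail}
\end{equation}
At smaller thresholds the improvement can be a power of $k$. The upper bound rests on a maximal inequality that keeps the exact exponent. The lower bound rests on a construction of rare bursts of many different lengths that together respect all the constraints.

Sec.~\ref{sec:basic} introduces the model and states the bounds. Sec.~\ref{sec:advanced} treats $(k,l)$ systems and heterogeneous servers, and Sec.~\ref{sec:conclusions} concludes. The proofs are in the appendix.

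\section{Basic Fork-Join Systems}
\label{sec:basic}

\subsection{Fork-Join System Model}
We use the notation of~\cite{fj}. For $n\ge m\ge1$, let $A(m,n)\ge0$ be the time from the arrival of job $m$ to that of job $n$. Task $i\in[1,k]$ of job $\nu$ requires service $S_i(\nu)\ge0$, and $S_i(m,n)=\sum_{\nu=m}^nS_i(\nu)$, where empty sums are zero. The servers are work-conserving, first-in first-out, and initially empty. Task $i$ of job $n$ then has sojourn and waiting times
\begin{equation}
\begin{split}
T_i(n)&=\max_{0\le j<n}\{S_i(n-j,n)-A(n-j,n)\},\\
W_i(n)&=\max_{0\le j<n}\{S_i(n-j,n-1)-A(n-j,n)\}.
\end{split}
\label{eq:model}
\end{equation}
For the job we set $T(n)=\max_iT_i(n)$ and $W(n)=\max_iW_i(n)$, so that $W(n)\le T(n)$.

\subsection{Performance Bounds for G$\mid$G$\mid$1 Servers}
The first definition collects the hypotheses of~\cite[Th.~1]{fj} for servers with common parameters. Here $\sigma_A,\sigma_S\ge0$, and $\rho_S$ may take the value $\infty$.

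\begin{definition}
\label{def:admissible}
A system is admissible for $(\sigma_A,\rho_A,\sigma_S,\rho_S)$ if its arrivals are independent of its service times and, for all $i$, all $n\ge m\ge1$, and all $\theta>0$,
\begin{align*}
\E\bigl[e^{-\theta A(m,n)}\bigr]&\le e^{-\theta(\rho_A(-\theta)(n-m)-\sigma_A(-\theta))},\\
\E\bigl[e^{\theta S_i(m,n)}\bigr]&\le e^{\theta(\rho_S(\theta)(n-m+1)+\sigma_S(\theta))}.
\end{align*}
\end{definition}

Dependence over time and between servers is otherwise arbitrary. We choose the unit of time so that $\rho_S(\theta)\to1$ and $\rho_A(-\theta)\to1+\delta$ as $\theta\downarrow0$, where $\delta>0$. Define
\[
\Lambda_A(\theta)=\theta(1+\delta-\rho_A(-\theta)),\qquad
\Lambda_S(\theta)=\theta(\rho_S(\theta)-1).
\]
Both functions and their first derivatives vanish at zero.

\begin{definition}
\label{def:regular}
The parameters are $R$-regular, $R\ge2$, if there is $\theta_0\in[1/R,R]$ such that
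\begin{enumerate}
\item $\Lambda_A$ and $\Lambda_S$ are convex on $[0,\infty)$, and on $[0,\theta_0]$ they have continuous second derivatives with values in $[1/R,R]$;
\item $\theta\sigma_A(-\theta)\le R$ and $\theta\sigma_S(\theta)\le R$ for $\theta\le\theta_0$, and $\Lambda_A'(\theta_0)\le1+\delta$;
\item $\rho_S(\gamma)=1+\delta$ for some $\gamma\le(1-1/R)\theta_0$.
\end{enumerate}
\end{definition}

The condition on $\Lambda_A'$ follows from convexity if $\rho_A\ge0$. As an example, take non-constant, non-negative variables $A_0,S_0$ with mean one, where $A_0$ has finite variance and $S_0$ has a finite exponential moment. Let $\rho_A,\rho_S$ be the parameters of independent and identically distributed (iid) copies of $(1+\delta)A_0$ and $S_0$, and let $\sigma_A,\sigma_S$ be bounded. Then a single $R$ works for all sufficiently small $\delta$. In the exponential case, a single $R$ works on any bounded range of $\delta$.

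Let $\theta^*\in(0,\gamma)$ solve $\rho_S(\theta^*)=\rho_A(-\theta^*)$. We evaluate arrivals and service at different arguments. For $\theta\in[0,\theta^*]$, define $\phi(\theta)$ by
\[
\rho_S(\phi(\theta))=\rho_A(-\theta).
\]
This function decreases from $\gamma$ to $\theta^*$, so that $\theta/\phi(\theta)\le1$. Finally, put
\[
\alpha(\theta,\tau)=1+\frac{\sqrt{\theta\tau}}{\delta}\min\Bigl\{1,\frac{\theta^3\tau}{\delta}\Bigr\},
\qquad
B_k(\theta,\tau)=\alpha(\theta,\tau)\,k^{\theta/\phi(\theta)}e^{-\theta\tau}.
\]

\begin{theorem}
\label{th:main}
For every $R$ there are constants $c,C>0$ such that the following holds for all $R$-regular parameters, all $k\ge1$, and all $\tau>0$.

(a) Every admissible system satisfies, for all $n\ge1$ and $\theta\in[0,\theta^*]$,
\[
\PP[W(n)>\tau]\le\PP[T(n)>\tau]\le C\,B_k(\theta,\tau).
\]

(b) Let $\theta_\tau$ be the largest minimizer of $k^{\theta/\phi(\theta)}e^{-\theta\tau}$ on $[0,\theta^*]$. There is an admissible system, depending on $k$ and $\tau$, such that for all sufficiently large $n$
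\[
\PP[W(n)>\tau]\ge c\,B_k(\theta_\tau,\tau).
\]
This system is admissible even with $\sigma_A=\sigma_S=0$ and has utilization $1/(1+\delta)$. Its arrival process and its $k$ service processes are driven by $k+1$ independent, stationary, ergodic Markov chains with finitely many states.
\end{theorem}

Thus the worst-case tail of both $W$ and $T$ has order $B_k(\theta_\tau,\tau)$. The order is the same if one additionally assumes stationarity and independent servers.

From now on, $c$ and $C$ denote positive constants that depend only on $R$ and may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$. For instance, $\theta^*\asymp\gamma\asymp\delta$.

For comparison, the waiting time bound of~\cite{fj,fwj} is
\begin{equation}
\inf_{0<\theta<\theta^*}\frac{k\,e^{\theta(\sigma_A(-\theta)+\sigma_S(\theta))}}{1-e^{-\theta(\rho_A(-\theta)-\rho_S(\theta))}}\,e^{-\theta\tau}.
\label{eq:old}
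\end{equation}
Its denominator is at most $C\delta(\theta^*-\theta)$, so \eqref{eq:old} is at least $c(1+y)\delta^{-2}ke^{-y}$, where $y=\theta^*\tau$. Th.~\ref{th:main} improves on it in three respects.
\begin{enumerate}
\item \emph{Heavy traffic.} The choice $\theta=\theta^*$ gives the order~\eqref{eq:fartail}. Its prefactor is at most $1+y^{3/2}$, however small $\delta$ is.
\item \emph{Far tail.} For fixed $\delta$ the prefactor grows as $\sqrt\tau$ instead of $\tau$. We have $\theta_\tau=\theta^*$ for $y\ge C\ln k$, see~\eqref{eq:derivative}, so this order is exact. In particular, a constant prefactor at the rate $\theta^*$, as in Kingman's bound, cannot follow from Def.~\ref{def:admissible}.
\item \emph{Many servers.} At $\tau=\ln k/\theta^*$ the bound~\eqref{eq:old} is at least one, while the choice $\theta=\theta^*/2$ gives $Ck^{-c}$.
\end{enumerate}

The system in part (b) has to depend on $\tau$. Fix $k$ and the parameters, and estimate $\int_0^xe^{\theta^*\tau}\PP[T(n)>\tau]\,\mathrm{d}\tau$ by a union bound over $i$ and $j$ in~\eqref{eq:model}. Each term contributes $\mathcal{O}(1)$, by Def.~\ref{def:admissible} at $\theta^*$. All $j$ above a large multiple of $x$ together contribute $\mathcal{O}(1)$, by Chernoff's bound at $\theta^*/2$. The integral is therefore $\mathcal{O}(x)$, and no single system has the prefactor $\sqrt\tau$ at all thresholds.

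Integration of the tail bounds the mean.

\begin{corollary}
\label{cor:mean}
For $R$-regular parameters, every admissible system satisfies for all $n\ge1$
\[
\E[T(n)]\le\frac{\ln k}{\gamma}+\frac{C\sqrt{1+\ln k}}{\delta}.
\]
\end{corollary}

The corresponding G$\mid$G$\mid$1 bound of~\cite{fj} is at least $(\ln k+2\ln(1/\delta)-C)/\theta^*$. The smaller coefficient $1/\gamma$ is the one found in~\cite{svzextreme} for independent servers with renewal input. Cor.~\ref{cor:mean} shows that no admissible dependence can increase it.

\paragraph*{M$\mid$M$\mid$1 Parameters}
For service rate one and arrival rate $\lambda<1$ we have $\theta^*=1-\lambda$, and $\gamma$ solves $-\ln(1-\gamma)=\gamma/\lambda$. At $\lambda=0.9$ the coefficient of $\ln k$ falls from $10$ to about $5.2$. The ratio of the two coefficients tends to two as $\lambda\to1$.

\paragraph*{Gaussian Parameters}
Let $\Lambda_A(\theta)=\varsigma_A^2\theta^2/2$ and $\Lambda_S(\theta)=\varsigma_S^2\theta^2/2$. As long as $0<\theta_\tau<\theta^*$, the minimum of $k^{\theta/\phi(\theta)}e^{-\theta\tau}$ equals
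\[
\exp\bigl(-(\sqrt{2\delta\tau}-\varsigma_S\sqrt{\ln k})^2/\varsigma_A^2\bigr).
\]
For larger $\tau$ it equals $ke^{-\theta^*\tau}$. This is the transition found for Brownian queues in~\cite{svztail}.

\subsection{Bounds with Explicit Constants}
We have not evaluated the constants of Th.~\ref{th:main}. For numerical use, the simpler steps of its proof give the following bounds, which do not require Def.~\ref{def:regular}.

\begin{theorem}
\label{th:explicit}
Consider an admissible system and let $n\ge1$.

(a) For every integer $b\ge1$,
\[
\PP[T(n)>\tau]\le\sum_{j\in\{0,b,2b,\dots\}}\ \inf_{0<\theta\le\phi}
k^{\theta/\phi}e^{\theta(\sigma_A(-\theta)+\sigma_S(\phi)+(j+b)\rho_S(\phi)-j\rho_A(-\theta)-\tau)}.
\]
The same holds for $W(n)$ with $j+b-1$ in place of $j+b$.

(b) Suppose that $\sigma_A=\sigma_S=0$, that the inter-arrival times are iid, and that the vectors $(S_1(\nu),\dots,S_k(\nu))$ are iid in $\nu$. If $0<\theta\le\phi$ and $\rho_S(\phi)\le\rho_A(-\theta)$, then
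\[
\PP[W(n)>\tau]\le k^{\theta/\phi}e^{-\theta\tau},\qquad
\PP[T(n)>\tau]\le k^{\theta/\phi}e^{\theta\rho_S(\phi)}e^{-\theta\tau}.
\]
\end{theorem}

Taking $b=1$ and a common value $\phi=\theta$ recovers the homogeneous G$\mid$G$\mid$1 and GI$\mid$GI$\mid$1 bounds of~\cite{fj,rizk}. Part (a) combines two known devices, time discretization~\cite{cbl} and Lyapunov's inequality~\cite{ns}. Part (b) applies Kingman's method to one supermartingale for all servers.

\section{Advanced Fork-Join Systems}
\label{sec:advanced}

\subsection{$(k,l)$ Fork-Join Systems}
In a $(k,l)$ system a job leaves after $l$ of its tasks are finished. As in~\cite{fj}, the other tasks are not cancelled. The sojourn time is then the $l$th smallest of the $T_i(n)$, and we define the waiting time as the $l$th smallest of the $W_i(n)$.

\begin{corollary}
\label{cor:kl}
For $R$-regular parameters, the upper and lower bounds of Th.~\ref{th:main} hold for $(k,l)$ systems, with $k$ replaced by $k'=k/(k-l+1)$ in $B_k$ and in $\theta_\tau$. If $l<k$, the system in the lower bound has dependent servers.
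\end{corollary}

Hence, without an assumption on the dependence between servers, redundancy reduces the effective number of servers but leaves the worst-case decay rate $\theta^*$ unchanged. The faster decay in~\cite{fj} relies on independent servers.

\subsection{Heterogeneous Servers}
Suppose the servers form $d$ classes, each with its own parameters that are $R$-regular in the time unit of that class. Let $B^{(1)},\dots,B^{(d)}$ be the values $B_k(\theta_\tau,\tau)$ of the classes. A union bound shows that the worst-case tail is at most $C\sum_iB^{(i)}$. Applying Th.~\ref{th:main}(b) to one class, with constant service times in the others, shows that it is at least $c\max_iB^{(i)}$. The worst case is thus determined within a factor of order $d$.

\section{Conclusions}
\label{sec:conclusions}
For homogeneous servers with regular parameters, we determined the largest delay tail that is compatible with $(\sigma,\rho)$ constraints, up to factors that depend only on the regularity constant. The standard bound can lose a power of $k$, and it loses unbounded factors in heavy traffic and in the far tail. A prefactor of order $\sqrt\tau$ remains in the far tail, and removing it requires more information about the dependence over time. We leave open the best constants in Th.~\ref{th:main} and the exact worst case within the smaller class of Th.~\ref{th:explicit}(b).

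\section{Appendix}
For $\Lambda\in\{\Lambda_A,\Lambda_S\}$ put $H(\eta)=\eta\Lambda'(\eta)-\Lambda(\eta)$, with the corresponding subscript. On $(0,\theta_0]$ we have $\Lambda(\eta)\asymp H(\eta)\asymp\eta^2$ and $\Lambda'(\eta)\asymp H'(\eta)\asymp\eta$. Define
\[
\kappa(\eta,t)=\min\{\eta,\ \eta^2+\eta^4t\}.
\]
Given $\theta\in(0,\theta^*]$ and $\tau>0$, write $\phi=\phi(\theta)$ and $r=\theta/\phi$. The definition of $\phi$ reads
\begin{equation}
\Lambda_A(\theta)/\theta+\Lambda_S(\phi)/\phi=\delta,
\label{eq:balance}
\end{equation}
so that $\theta\le\phi\asymp\delta\le C$. Let
\[
t=\frac{\theta\tau}{H_A(\theta)+rH_S(\phi)}\asymp\frac\tau\delta,\qquad
w=\frac{t}{\sqrt{\theta\tau}}\asymp\frac{\sqrt{\theta\tau}}{\theta\delta}.
\]
Then
\begin{equation}
1+w\kappa(\theta,t)\asymp\alpha(\theta,\tau).
\label{eq:count}
\end{equation}
Indeed, $w\min\{\theta,\theta^4t\}\asymp\alpha-1$. If $\theta^2t\ge1$, this minimum is within a factor two of $\kappa(\theta,t)$. Otherwise it is at most $\kappa(\theta,t)\le2\theta^2$, and $w\theta^2\asymp\sqrt{\theta^2t\cdot\theta/\delta}\le C$.

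To interpret these quantities, busy periods that cause a delay $\tau$ contain $t\pm\mathcal{O}(w)$ jobs. Lengths that differ by more than $1/\kappa$ can arise from separate rare events, and \eqref{eq:count} counts these events.

\subsection{The Upper Bound}
We write $|J|$ for the diameter of an interval of integers $J$.

\begin{lemma}
\label{lem:max}
Let $\Lambda\in\{\Lambda_A,\Lambda_S\}$, and let $C_0\ge1$ depend only on $R$. Suppose that for $0<\xi\le\theta_0$ and $0\le j\le j'$,
\[
\E\bigl[e^{\xi X(j)}\bigr]\le C_0e^{j\Lambda(\xi)},\qquad
\E\bigl[e^{\xi(X(j')-X(j))}\bigr]\le C_0e^{(j'-j)\Lambda(\xi)}.
\]
Suppose also that the increments $X(j+1)-X(j)$ are all at most $C_0$, or all at least $-C_0$. Then for $0<\eta\le(1-1/(2R))\theta_0$ and every interval of integers $J\subset[0,t]$, $t>0$,
\[
\E\Bigl[\max_{j\in J}e^{\eta X(j)-j\Lambda(\eta)}\Bigr]\le C\bigl(1+|J|\kappa(\eta,t)\bigr).
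\]
\end{lemma}

\begin{proof}
Let $J=[j_0,j_1]$ and $M=\max_{j\in J}\{X(j)-X(j_0)\}$. We first prove, by standard chaining, a rough estimate of the type in~\cite{moricz,km}:
\begin{equation}
\E\bigl[e^{\xi M}\bigr]\le Ce^{C\xi^2|J|},\qquad0<\xi\le\theta_0.
\label{eq:rough}
\end{equation}
Assume $|J|\ge1$ and choose $d\ge1$ with $|J|<2^d\le2|J|$. If $2d^3\xi>\theta_0$, then $\xi^22^d\ge cd$. Bounding the maximum by a sum gives $C2^de^{R\xi^22^d}$, which implies~\eqref{eq:rough}.

Otherwise, for $i\in[1,d]$ divide $[j_0,j_0+2^d]$ into $2^i$ equal intervals, and let $M_i$ be the largest positive part of an increment of $X$ over one of them. The binary expansion of $j-j_0$ gives $M\le\sum_iM_i$. The numbers $p_i=2i^3$ satisfy $\sum_i1/p_i<1$ and $p_i\xi\le\theta_0$. By H\"older's inequality,
\[
\ln\E\bigl[e^{\xi M}\bigr]\le\sum_{i=1}^d\frac1{p_i}\ln\Bigl(C2^ie^{Rp_i^2\xi^22^{d-i}}\Bigr)\le C+C\xi^22^d,
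\]
which proves~\eqref{eq:rough}.

Now write $\kappa=\kappa(\eta,t)$. Any $J$ splits into at most $1+|J|\kappa$ intervals of diameter at most $1/\kappa$, so we may assume $|J|\le1/\kappa$. It suffices to show
\begin{equation}
\E\bigl[e^{\eta(X(j_0)+M)}\bigr]\le Ce^{j_0\Lambda(\eta)}.
\label{eq:block}
\end{equation}
Put $q=2R(1+\eta^2t)$, so that $\kappa=\min\{\eta,q\eta^2/(2R)\}$.

If $q\eta>\theta_0$, then $\kappa\ge c\eta$. Hence $\eta|J|\le C$ and $|J|\Lambda(\eta)\le C$. The one-sided bound on the increments shows that $X(j_0)+M$ is at most $X(j_0)+C_0|J|$ or $X(j_1)+C_0|J|$, respectively. Either gives~\eqref{eq:block}.

If $q\eta\le\theta_0$, then $\kappa=q\eta^2/(2R)$. Let $p=q/(q-1)$. Since $q\ge2R$, we have $p\eta\le\theta_0$, and $\Lambda(p\eta)\le\Lambda(\eta)+C\eta^2/q$. By H\"older's inequality and~\eqref{eq:rough}, the left side of~\eqref{eq:block} is at most
\[
\E\bigl[e^{p\eta X(j_0)}\bigr]^{1/p}\,\E\bigl[e^{q\eta M}\bigr]^{1/q}
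\le C\exp\bigl(j_0\Lambda(\eta)+Ct\eta^2/q+Cq\eta^2|J|\bigr).
\]
The last two terms in the exponent are bounded by $C$.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th:main}(a)]
The claim is trivial if $\theta\tau$ is below a constant. We may therefore assume that $\epsilon=(\theta\tau)^{-1/2}$ is small, in particular $\epsilon\le1/(2R)$. Then $(1+\epsilon)\phi\le(1-1/(2R))\theta_0$.

Fix $n$, and add jobs $\nu\le0$ with service times $1$ and inter-arrival times $1+\delta$. The processes
\[
X_i(j)=S_i(n-j,n)-j,\qquad Y(j)=(1+\delta)j-A(n-j,n),\qquad j\ge0,
\]
satisfy the hypotheses of Lem.~\ref{lem:max} with $\Lambda_S$ and $\Lambda_A$, respectively. The increments of $X_i$ are at least $-1$, and those of $Y$ are at most $1+\delta$. Moreover,
\[
T_i(n)\le\sup_{j\ge0}\{X_i(j)+Y(j)-\delta j\}.
\]

\emph{Localization.} Let $G(s)=\Lambda_A(s\theta)+r\Lambda_S(s\phi)-s\theta\delta$. By~\eqref{eq:balance}, $G(1)=0$ and $G'(1)=\theta\tau/t$. Also $G''\le C\theta\delta$ on $[0,1+\epsilon]$. Take $s=1+\epsilon$ for $j\le t$ and $s=1-\epsilon$ for $j>t$. Taylor's formula gives
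\begin{equation}
s\theta\tau-jG(s)\ge\theta\tau+\frac{|j-t|}{w}-\frac{Cj}{t}\ge\theta\tau+\frac{|j-t|}{2w}-C,
\label{eq:local}
\end{equation}
where the last step uses $j/t\le1+\epsilon|j-t|/w$ and that $\epsilon$ is small.

\emph{Blocks.} For $d\in\mathbb{Z}$, window $d$ consists of the integers $j\ge0$ in $(t+(d-1)w,\,t+dw]$. On it, $s$ is constant and $j\le t_d=(1+|d|)t$. Split window $d$ into at most $1+(1+|d|)w\kappa(\theta,t)$ blocks $J$ with $|J|\le1/\kappa(\theta,t_d)$. Define
\[
U_J=\max_{j\in J}e^{s\theta Y(j)-j\Lambda_A(s\theta)},\qquad
V_{J,i}=\max_{j\in J}e^{s\phi X_i(j)-j\Lambda_S(s\phi)}.
\]
The function $\kappa$ is increasing in $\eta$, and $\kappa(a\eta,t)\le a^4\kappa(\eta,t)$ for $a\ge1$. Lem.~\ref{lem:max} thus gives $\E[U_J]\le C$ and $\E[V_{J,i}]\le Cr^{-4}$.

If $X_i(j)+Y(j)-\delta j>\tau$ for some $j$ in a block $J$ of window $d$, then by~\eqref{eq:local}
\[
U_JV_{J,i}^r>e^{s\theta\tau-jG(s)}\ge ce^{\theta\tau+|d|/2}=:y_J.
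\]
The variable $U_J$ is determined by the arrivals, and $V_{J,i}$ is independent of them. Markov's inequality yields
\begin{equation}
\PP[T_i(n)>\tau\mid A]\le Cr^{-4}\sum_J(U_J/y_J)^{1/r}.
\label{eq:conditional}
\end{equation}

\emph{Servers.} Sum~\eqref{eq:conditional} over $i$. As in Gallager's form of the union bound~\cite{gallager}, use $\min\{1,x\}\le x^r$ and the subadditivity of $x\mapsto x^r$ to obtain
\[
\PP[T(n)>\tau\mid A]\le(Ckr^{-4})^r\sum_JU_J/y_J.
\]
The factor $r^{-4r}$ is bounded on $(0,1]$. Taking expectations,
\[
\PP[T(n)>\tau]\le Ck^re^{-\theta\tau}\sum_{d\in\mathbb{Z}}\bigl(1+(1+|d|)w\kappa(\theta,t)\bigr)e^{-|d|/2},
\]
and \eqref{eq:count} completes the proof.
\end{proof}

\subsection{The Lower Bound}
The next lemma constructs a stationary process that attains Chernoff's bound, up to constants, on disjoint events for many interval lengths at once.

\begin{lemma}
\label{lem:burst}
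There are $u_0\ge1$ and $p_0\in(0,1)$, depending only on $R$, with the following property. Let $\Lambda\in\{\Lambda_A,\Lambda_S\}$, $0<\eta\le\gamma$, and $t>0$ with $u=tH(\eta)\ge u_0$. Let $\mathcal{L}\subset[t,3t]$ be a non-empty set of integers at mutual distances at least $b=\lceil1/\kappa(\eta,t)\rceil$. Then there is a function $Z(j)$, $j\in\mathbb{Z}$, of a stationary, irreducible, aperiodic, finite Markov chain such that
\begin{enumerate}
\item[(i)] $-1\le Z(j+1)-Z(j)\le\Lambda'(\theta_0)$;
\item[(ii)] $\E[e^{\xi(Z(j)-Z(0))}]\le e^{j\Lambda(\xi)}$ for all $j\ge1$ and all $\xi>0$;
\item[(iii)] for each $n$ there are disjoint events $\mathcal{E}_\ell$, $\ell\in\mathcal{L}$, each of probability $p_0e^{-u}$, on which
\[
\eta\bigl(Z(n)-Z(n-\ell)\bigr)\ge u+\ell\Lambda(\eta)-C-C\eta^2(\ell-t)^2/t.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We choose a small $\beta\le1/2$, a large $K$, and a small $p_0$, in this order and depending only on $R$. No constant $C$ below depends on $p_0$.

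Let $\psi(y)=\min\{y,\sqrt{uy}\}$. It is increasing, concave, and 1-Lipschitz, and $\psi(y)/\sqrt y$ is non-decreasing. Since $u\asymp\eta^2t$ and $u\ge1$, we have $1/b\asymp\kappa(\eta,t)\asymp\min\{\eta,\eta^2u\}$. Consequently,
\begin{equation}
\eta\psi(b)\asymp1,\qquad cu\le t/b\le Cu^2.
\label{eq:scales}
\end{equation}
Choose $u_0$ so large that $b\le t/2$.

\emph{Shape of a burst.} Fix $\ell\in\mathcal{L}$. Define $\eta_\ell\le\eta$ by $\ell H(\eta_\ell)=u$, and put
\[
v=\Lambda'(\eta_\ell),\qquad h=\ell v,\qquad g(y)=\psi(y)/\psi(\ell/2).
\]
Then $\eta_\ell\asymp\eta$, $h\asymp\eta t\asymp\psi(\ell/2)$, and $\eta h\asymp u$. For real $x\le\ell/2$ let
\[
\zeta_\ell(x)=-\frac h2\bigl[1-\beta g(|x|)\bigr]^++(1-\beta)v[x]^+,
\]
and extend this by $\zeta_\ell(\ell-x)=-\zeta_\ell(x)$. The function falls from $0$ to $-h/2$ on $(-\infty,0]$, and it is increasing and concave on $[0,\ell/2]$ with $\zeta_\ell(\ell/2)=0$. It peaks at $\zeta_\ell(\ell)=h/2$. Since $g(y)\ge\sqrt{2y/\ell}$ for $y\ge\ell/2$, it vanishes for $|x|\ge3t/\beta^2$.

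Its slopes lie in $[-C\beta,v+C\beta]$, and $v\le\Lambda'(\gamma)\le\Lambda'(\theta_0)-R^{-3}$. For small $\beta$, the slopes are therefore at least $-1$ and at most $\Lambda'(\theta_0)$ in absolute value.

\emph{Cost of an increment.} Let $I(y)=\sup_{\xi\ge0}\{\xi y-\Lambda(\xi)\}$. For $y\in[0,\Lambda'(\theta_0)]$, convexity shows that the supremum is attained in $[0,\theta_0]$. On this range $0\le I''\le R$, and
\[
I(0)=I'(0)=0,\qquad I(v)=u/\ell,\qquad I'(v)=\eta_\ell.
\]
For integers $x$ and $j\ge1$, put
\[
\Delta=|\zeta_\ell(x+j)-\zeta_\ell(x)|,\qquad
\omega=\min\{1,\ g(|x|)+g(|x+j-\ell|)\}.
\]
We claim that
\begin{equation}
jI(\Delta/j)\le u(1-\beta\omega/2).
\label{eq:cost}
\end{equation}
Note first that, by convexity of $I$,
\begin{equation}
\Delta\le vj\quad\text{implies}\quad jI(\Delta/j)\le\Delta I(v)/v=u\Delta/h.
\label{eq:chord}
\end{equation}

Suppose $x\le\ell/2\le x+j$. Every $y\le\ell/2$ satisfies
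\[
\zeta_\ell(y)\ge v(y-\ell/2),\qquad
\zeta_\ell(y)\ge-\frac h2\bigl(1-\beta\min\{1,g(|y|)\}\bigr).
\]
The first inequality follows from concavity for $y\ge0$, and from $\zeta_\ell\ge-h/2$ for $y<0$. The second is immediate from the definition. Applying both at $y=x$ and $y=\ell-x-j$ gives $\Delta\le vj$ and $\Delta\le h(1-\beta\omega/2)$. Then \eqref{eq:chord} proves~\eqref{eq:cost}.

Otherwise $x$ and $x+j$ lie on the same side of $\ell/2$, so that $\Delta\le h/2$. If $\Delta\le vj$, then \eqref{eq:chord} bounds the cost by $u/2$. If $a=\Delta-vj>0$, then $j<\ell/2$, and the subadditivity of $g$ gives $a\le\beta hg(j)/2$. Hence $a\le\beta h/2$ and $a\le C\beta\sqrt{uj}$. By Taylor's formula at $v$,
\[
jI(\Delta/j)\le\frac{ju}{\ell}+\eta a+\frac{Ra^2}{2j}\le\frac u2+C\beta u\le\frac{3u}4
\]
for small $\beta$. Since $\beta\omega/2\le1/4$, this proves~\eqref{eq:cost}.

\emph{The Markov chain.} Let $F=\lceil Kt\rceil$ with $K\ge3/\beta^2$. The states are an idle state and the pairs $(\ell,x)$, where $\ell\in\mathcal{L}$ and $x\in[-2F,2F]$ is an integer. Put $\pi=p_0e^{-u}/b$. By~\eqref{eq:scales},
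\[
\Pi:=(4F+1)\,\#\mathcal{L}\,\pi\le Cp_0u^4e^{-u},
\]
and we take $p_0$ so small that $\Pi\le1/4$. From the idle state, the chain enters each $(\ell,-2F)$ with probability $\pi/(1-\Pi)$ and otherwise stays idle. From $(\ell,x)$ it moves to $(\ell,x+1)$, except that from $(\ell,2F)$ it returns to the idle state. The chain is irreducible and aperiodic, and each pair has stationary probability $\pi$. Let $Z=\zeta_\ell(x)$ in state $(\ell,x)$ and $Z=0$ in the idle state. The bounds on the slopes give (i).

\emph{Proof of (ii).} Now let $\Delta=|Z(j)-Z(0)|$, which is at most $j\Lambda'(\theta_0)$. We show that
\begin{equation}
\E\bigl[e^{jI(\Delta/j)};\,\Delta>0\bigr]\le Cp_0.
\label{eq:key}
\end{equation}
If $j>F$, then $\Delta\le C\eta t$ gives $jI(\Delta/j)\le R\Delta^2/(2F)\le u/2$ for large $K$. Since $\PP[\Delta>0]\le2\Pi$, \eqref{eq:key} follows.

If $j\le F$, then $\Delta>0$ forces the states at times $0$ and $j$ to be of the form $(\ell,x)$ and $(\ell,x+j)$, because $\zeta_\ell$ vanishes outside $(-F,F)$. Thus \eqref{eq:cost} applies. The states with $\omega=1$ contribute at most $\Pi e^{u(1-\beta/2)}\le Cp_0$. For the others, \eqref{eq:scales} gives $ug(y)\ge c\eta\psi(y)\ge c(\sqrt{y/b}-1)$. They contribute at most
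\[
C\pi e^u\sum_{x\in\mathbb{Z}}e^{-c\sqrt{|x|/b}}\sum_{\ell\in\mathcal{L}}e^{-c\sqrt{|x+j-\ell|/b}}\le C\pi e^ub=Cp_0,
\]
where the inner sum is bounded because of the spacing of $\mathcal{L}$. This proves~\eqref{eq:key}.

Let $f(\xi)=\E[e^{\xi\Delta}-1-\xi\Delta]$. By stationarity, $Z(j)-Z(0)$ has mean zero, so that
\[
\E\bigl[e^{\xi(Z(j)-Z(0))}\bigr]\le1+f(\xi).
\]
Since $\xi\Delta\le j\Lambda(\xi)+jI(\Delta/j)$, \eqref{eq:key} gives $f(\xi)\le Cp_0e^{j\Lambda(\xi)}$ for all $\xi>0$. Put $\xi_j=\theta_0/\sqrt j$, for which $j\Lambda(\xi_j)\asymp1$. For $\xi\ge\xi_j$ we have $j\Lambda(\xi)\ge c$, and hence $f(\xi)\le e^{j\Lambda(\xi)}-1$ if $p_0$ is small. For $\xi<\xi_j$, the power series of $f$ gives
\[
f(\xi)\le(\xi/\xi_j)^2f(\xi_j)\le Cp_0j\xi^2\le j\Lambda(\xi),
\]
again if $p_0$ is small. This proves (ii).

\emph{Proof of (iii).} Let $\mathcal{E}_\ell$ be the event that the state at time $n$ is $(\ell,\ell+x)$ for some $0\le x<b$. These events are disjoint and have probability $b\pi=p_0e^{-u}$. We have $b\le\ell/2$, and $vx\le hg(x)$ by concavity. On $\mathcal{E}_\ell$, therefore,
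\[
Z(n)-Z(n-\ell)=h(1-\beta g(x))-(1-\beta)vx\ge h-hg(b)\ge h-C/\eta.
\]
Taylor's formula at $\eta_\ell$ gives
\[
\eta h-\ell\Lambda(\eta)\ge u-R\ell(\eta-\eta_\ell)^2/2.
\]
Finally, $H(\eta)-H(\eta_\ell)=H(\eta)(\ell-t)/\ell$ and $H'\asymp\eta$ on $[\eta_\ell,\eta]$. Hence $\eta-\eta_\ell\le C\eta(\ell-t)/t$, and (iii) follows.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th:main}(b)]
Let $L=\ln k$ and
\[
z(\tau)=\max_{\theta\in[0,\theta^*]}\{\theta\tau-L\theta/\phi(\theta)\}.
\]
As a maximum of affine functions with slopes in $[0,\theta^*]$, $z$ is continuous and non-decreasing, and $\theta_\tau$ is non-decreasing in $\tau$. Also $z\ge0$ and $z(\tau)\to\infty$. Note that $\alpha$ is non-decreasing in both arguments.

\emph{The optimal parameter.} Put $u_A=tH_A(\theta)$ and $u_S=tH_S(\phi)$. Then $u_A\asymp\theta^2\tau/\delta$, $u_S\asymp\delta\tau$, and
\begin{equation}
u_A/\theta+u_S/\phi=\tau.
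\label{eq:split}
\end{equation}
Differentiating~\eqref{eq:balance} gives $\phi'=-\phi^2H_A(\theta)/(\theta^2H_S(\phi))$, and therefore
\begin{equation}
\frac{\mathrm{d}}{\mathrm{d}\theta}\Bigl(\theta\tau-\frac{L\theta}{\phi(\theta)}\Bigr)=\tau\Bigl(1-\frac{L}{u_S}\Bigr).
\label{eq:derivative}
\end{equation}
Suppose $z(\tau)>0$ and let $\theta=\theta_\tau$, which is then positive. By~\eqref{eq:derivative}, $u_S\ge L$, with equality unless $\theta=\theta^*$. In the latter case $r=1$ and $u_S\asymp u_A$. Since $z(\tau)=u_A+r(u_S-L)$, both cases give
\begin{equation}
z(\tau)=u_A+u_S-L\asymp u_A\asymp\theta_\tau^2\tau/\delta.
\label{eq:z}
\end{equation}

\emph{The system.} Assume $z(\tau)\ge z_0$ for a large constant $z_0\ge1$. Then $u_A,u_S\ge u_0$, $t\ge1$, and $w\le t$. Let $b=\lceil1/\kappa(\theta,t)\rceil$ and
\[
\mathcal{L}=\{\lceil t\rceil+ib:\ i=0,1,\dots,\lfloor w/b\rfloor\}\subset[t,3t].
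\]
By~\eqref{eq:count}, $\#\mathcal{L}\ge c\,\alpha(\theta,\tau)$. Since $\kappa(\phi,t)\ge\kappa(\theta,t)$, Lem.~\ref{lem:burst} applies to this set both with $(\Lambda_A,\theta)$ and with $(\Lambda_S,\phi)$. Take a process $Z_0$ of the first kind and processes $Z_1,\dots,Z_k$ of the second kind, all independent. Set
\[
A(\nu,\nu+1)=1+\delta-Z_0(\nu+1)+Z_0(\nu),\qquad
S_i(\nu)=1+Z_i(\nu+1)-Z_i(\nu).
\]
These times have means $1+\delta$ and $1$. They are non-negative by (i) and Def.~\ref{def:regular}. By (ii), the system is admissible with $\sigma_A=\sigma_S=0$.

Let $n>3t$. Suppose that, for the same $\ell$, the event $\mathcal{E}_\ell$ occurs for $Z_0$ and for at least one $Z_i$, $i\ge1$. By~\eqref{eq:model} and (iii),
\begin{align*}
W(n)&\ge Z_0(n)-Z_0(n-\ell)+Z_i(n)-Z_i(n-\ell)-\delta\ell\\
&\ge\frac{u_A}\theta+\frac{u_S}\phi+\ell\Bigl(\frac{\Lambda_A(\theta)}\theta+\frac{\Lambda_S(\phi)}\phi-\delta\Bigr)-\frac C\theta-\frac{C\phi(w+1)^2}{t}.
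\end{align*}
Here $\phi w^2/t\asymp1/\theta$ and $\phi/t\le C/\theta$. With~\eqref{eq:balance} and~\eqref{eq:split}, we obtain $W(n)>\tau-C_1/\theta$ for a constant $C_1$. The events of $Z_0$ are disjoint, and $ke^{-u_S}\le1$. Using~\eqref{eq:z},
\begin{equation}
\begin{split}
\PP[W(n)>\tau-C_1/\theta_\tau]
&\ge\#\mathcal{L}\;p_0e^{-u_A}\bigl(1-(1-p_0e^{-u_S})^k\bigr)\\
&\ge c\,\alpha(\theta_\tau,\tau)\,e^{-z(\tau)}.
\end{split}
\label{eq:lower}
\end{equation}

\emph{Removing the shift.} Given $\tau$ with $z(\tau)\ge z_0$, let $\tau'=\tau+C_1/\theta_\tau$ and $a=\theta_{\tau'}/\theta_\tau\ge1$. The definition of $z$ gives $z(\tau')\le z(\tau)+C_1a$. By~\eqref{eq:z},
\[
a^2\le Cz(\tau')/z(\tau)\le C(1+C_1a).
\]
Thus $a\le C$ and $z(\tau')\le z(\tau)+C$. Since $\tau'-C_1/\theta_{\tau'}\ge\tau$, the bound~\eqref{eq:lower} for $\tau'$ proves the claim for $\tau$.

If $z(\tau)<z_0$, use the system just obtained for a threshold $\tau''>\tau$ with $z(\tau'')=z_0$. It satisfies $\PP[W(n)>\tau]\ge ce^{-z_0}\alpha(\theta_{\tau''},\tau'')\ge cB_k(\theta_\tau,\tau)$.
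\end{proof}

\subsection{The Remaining Proofs}

\begin{proof}[Proof of Cor.~\ref{cor:mean}]
Let $L=\ln k$, $\theta=\theta^*/\sqrt{1+L}$, and $\tau=L/\phi+x/\theta$ with $x>0$. Then $k^{\theta/\phi}e^{-\theta\tau}=e^{-x}$ and $\theta\tau\le\sqrt L+x$. Hence
\[
\alpha(\theta,\tau)\le1+(\theta\tau)^{3/2}\theta^2/\delta^2\le C(1+x)^{3/2}.
\]
Integrating Th.~\ref{th:main}(a) gives $\E[T(n)]\le L/\phi+C/\theta$. By~\eqref{eq:balance}, $\Lambda_S(\gamma)/\gamma-\Lambda_S(\phi)/\phi\le C\theta$. The derivative of $\Lambda_S(\eta)/\eta$ is $H_S(\eta)/\eta^2\ge c$, so that $\gamma-\phi\le C\theta$. Therefore $L/\phi\le L/\gamma+CL\theta/\delta^2$, and the claim follows from $\theta^*\asymp\delta$.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th:explicit}]
(a) Let $j<n$ be a multiple of $b$, and let $m=\max\{1,n-j-b+1\}$. The terms of $T_i(n)$ in~\eqref{eq:model} with index in $[j,j+b)$ are at most $S_i(m,n)-A(n-j,n)$. By Jensen's inequality,
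\[
\E\bigl[e^{\theta\max_iS_i(m,n)}\bigr]\le\Bigl(\sum_i\E\bigl[e^{\phi S_i(m,n)}\bigr]\Bigr)^{\theta/\phi}\le k^{\theta/\phi}e^{\theta(\sigma_S(\phi)+(j+b)\rho_S(\phi))}.
\]
Here we may assume that $\sigma_S(\phi)$ is finite, and then $\rho_S(\phi)\ge0$ because service times are non-negative. Apply Chernoff's bound to each block, using the independence of arrivals and service, and sum over the blocks. For $W(n)$, each sum has one service time fewer.

(b) For $0\le j<n$ let
\[
U(j)=e^{-\theta A(n-j,n)}\Bigl(\sum_{i=1}^ke^{\phi S_i(n-j,n)}\Bigr)^{\theta/\phi}.
\]
Let $\mathcal{F}_j$ be generated by the inter-arrival and service times that occur in $U(j)$. The additional inter-arrival time and service vector in $U(j+1)$ are independent of $\mathcal{F}_j$ and of each other. The conditional Jensen inequality gives
\[
\E[U(j+1)\mid\mathcal{F}_j]\le U(j)\,e^{\theta(\rho_S(\phi)-\rho_A(-\theta))}\le U(j),
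\]
and likewise $\E[U(0)]\le k^{\theta/\phi}e^{\theta\rho_S(\phi)}$. A non-negative supermartingale satisfies $\PP[\max_jU(j)\ge x]\le\E[U(0)]/x$. Since $e^{\theta T(n)}\le\max_jU(j)$, the bound for $T(n)$ follows. For $W(n)$, use $S_i(n-j,n-1)$ in the definition of $U$, so that $U(0)=k^{\theta/\phi}$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:kl}]
The sojourn time exceeds $\tau$ exactly if at least $q=k-l+1$ of the $T_i(n)$ do. By Markov's inequality, the conditional probability of this event given the arrivals is at most $q^{-1}\sum_i\PP[T_i(n)>\tau\mid A]$. The proof of Th.~\ref{th:main}(a) continues from~\eqref{eq:conditional} with $k'=k/q$ in place of $k$.

For the lower bound, put $L=\ln k'$ and form $\lfloor k'\rfloor\ge k'/2$ groups of $q$ servers. All servers in a group share one of the independent processes $Z_i$, and any remaining servers have service times $1$. A burst in one group delays $q$ tasks. The exponent $k$ in~\eqref{eq:lower} becomes $\lfloor k'\rfloor$, which changes only the constant $c$.
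\end{proof}

\end{document}
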